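# Robust Markov Decision Problems with Oblivious Uncertainty: A Hierarchy of Bellman Recursions and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic programming: Markov, finite state; robustness; exogenous uncertainty; computational complexity.

**Abstract**

In many Markov decision problems, the only uncertain transition matrix is that of an exogenous process, such as the weather, which drives an otherwise deterministic system. The robust Bellman recursion allows this process to react to the controller. We study the problem, over a horizon $T$, in which it cannot. Each weather transition lies in a likelihood or entropy region of radius $\beta$, and may depend only on time and on past weather.

For a fixed positive nominal matrix, the robust recursion for a fleet of $K$ copies of the system solves this problem within $O(\sqrt{T\beta/K})$ times the range of the total cost. We prove matching lower bounds for every positive rational nominal matrix with at least two states. The randomness and memory used by the fleet are necessary, up to constant factors in $K$. Under the Exponential Time Hypothesis, the best exponent of the running time for a sufficiently small error $\epsilon$ is $\Theta(T\beta/\epsilon^2)$. Approximation to inverse-polynomial accuracy is PSPACE-complete, even with two weather states, two actions and $T\beta\to0$.

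## 1 Introduction

Robust dynamic programming protects a Markov decision process against errors in its transition probabilities. El Ghaoui and Nilim (2002) described these errors by likelihood and entropy regions. They showed that the resulting Bellman recursion costs hardly more than the nominal one; see also (Nilim and El Ghaoui, 2005; Iyengar, 2005). Their application was the routing of an aircraft around storms.

In that application, a single weather matrix governs the transitions at every position and under every action. Inventory, energy and portfolio problems often have the same structure. The recursion, however, selects a new worst-case row for each position and action, so that the storm pursues the aircraft. The problem posed in the 2002 memorandum lets nature move first, and its Theorem 1 exchanges the order of play. This exchange can fail when the actions share their uncertainty, as section 7 illustrates. The journal version assumes rectangularity, which excludes such sharing.

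This paper determines the cost of robustness when the weather does not see the aircraft. We leave nature every other freedom that it has in the recursion: its rows may change with time and with the past weather.

Several authors have restricted the information given to nature. An adversary who sees the state but not the current action still admits a Bellman equation, and randomization then helps (Wiesemann et al., 2013; Wang et al., 2023, 2024). The benefit of randomizing against an oblivious adversary is familiar from (Ben-David et al., 1994; Delage et al., 2019). The closest model is robust mean-field control with uncertain common noise (Laurière et al., 2025), which arises as a limit of problems with finitely many agents. Hardness is known for partially observed problems (Papadimitriou and Tsitsiklis, 1987). It is also known for coupled uncertainty sets built from the instance to be encoded (Mannor et al., 2012; Wiesemann et al., 2013; Li, 2025). Those reductions do not cover a fixed weather model with a small estimation error.

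Our algorithm is a finite-agent approximation. Its analysis combines the sampling argument of Althöfer (1994) and Lipton and Young (1994) with an entropy inequality. The main contribution is that this simple algorithm is optimal: unconditionally in randomness and memory, and under the Exponential Time Hypothesis (ETH) in the exponent of its running time. The lower bounds hold for every positive rational weather matrix with at least two states, including the $2\times2$ matrix of the routing example. They come from one construction, in which the controller can hedge away all uncertainty if it can complete an interactive proof, and pays a premium if it cannot.

Section 2 gives the model and the results, and section 3 analyzes the algorithm. Section 4 contains the hedging construction, which section 5 applies to three protocols. Sections 6 and 7 give a summary of the algorithm and an example.

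### Notation

$D(p\|q)=\sum_j p(j)\log(p(j)/q(j))$ is the relative entropy. The vectors $e_1,e_2,\dots$ are the coordinate vectors, and $\mathbb F_p$ is the field with $p$ elements. All automata are deterministic, and their transitions and outputs may depend on time.

## 2 Problem Setup

### 2.1 The robust problem and the fleet recursion

The weather takes values in $\mathcal W=\{1,\dots,d\}$. The system has $N$ positions and $m$ actions, and $x_0,w_0$ are given. At time $t=0,\dots,T-1$, the controller chooses $a_t$ knowing $w_0,\dots,w_t$. The weather then moves to $w_{t+1}$, the controller pays $c_t(x_t,a_t,w_t,w_{t+1})$, and the position becomes
$$x_{t+1}=g_t(x_t,a_t,w_t,w_{t+1}).$$
A *pure strategy* $\pi$ maps weather histories to actions. Its total cost on the weather path $\mathbf w$ is $C(\pi,\mathbf w)$. We assume that all total costs lie in an interval of known length $R$.

For each $w$ we are given a compact convex set $\mathcal U_w$ of distributions on $\mathcal W$. It contains the row $f_w$ of a nominal matrix $F$, whose smallest entry $f_{\min}$ is positive. The two main cases are
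$$\mathcal U_w=\{p: D(f_w\|p)\le\beta\}\quad\text{(likelihood)},\qquad \mathcal U_w=\{p: D(p\|f_w)\le\beta\}\quad\text{(entropy)}.\tag{1}$$
In the likelihood case, our $\beta$ is the difference $\beta_{\max}-\beta$ in the notation of (El Ghaoui and Nilim, 2002).

Let $\mathcal Q$ be the set of laws of the weather path under which the conditional law of $w_{t+1}$, given $w_0,\dots,w_t$, always belongs to $\mathcal U_{w_t}$. The *robust value* is
$$V=\max_{Q\in\mathcal Q}\ \min_\pi\ \mathbf E_Q\,C(\pi,\mathbf w).\tag{2}$$
The nominal law $Q^F$ belongs to $\mathcal Q$, so $V$ is at least the nominal value $V^{\rm nom}$.

For each history $h$ ending in $w$, membership in $\mathcal Q$ requires the vector $(Q(h,w'))_{w'}$ to lie in the cone generated by $\mathcal U_w$. Thus $\mathcal Q$ is convex and compact, and the minimax theorem gives
$$V=\min_\mu J(\mu),\qquad J(\mu):=\max_{Q\in\mathcal Q}\ \mathbf E_{\pi\sim\mu}\mathbf E_Q\,C(\pi,\mathbf w).\tag{3}$$
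Here $\mu$ ranges over *mixed strategies*, that is, distributions over pure strategies.

Now consider $K$ copies of the system, all exposed to the same weather. Write $\mathbf x,\mathbf a$ for their positions and actions, $\bar c_t$ for their average cost, and $\mathbf g_t$ for the componentwise dynamics. The *fleet recursion* is $W_T=0$ and
$$W_t(\mathbf x,w)=\min_{\mathbf a}\ \max_{p\in\mathcal U_w}\sum_{w'}p(w')\Big[\bar c_t(\mathbf x,\mathbf a,w,w')+W_{t+1}\big(\mathbf g_t(\mathbf x,\mathbf a,w,w'),w'\big)\Big].\tag{4}$$
Put $V_K=W_0((x_0,\dots,x_0),w_0)$. For $K=1$, this is the usual robust Bellman recursion. For every $K$, the maximization is the usual *inner problem*, which El Ghaoui and Nilim solve by bisection for the sets (1).

### 2.2 Main results

We say that a pure strategy has *$H$ memory states* if it is computed by an automaton with $H$ states that reads the weather.

**Theorem 1.** *Suppose that $D(p\|f_w)\le\kappa$ for all $w$ and all $p\in\mathcal U_w$. Then*
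$$V\le V_K\le V+R\sqrt{\frac{T\kappa}{2K}}.$$
*The recursion (4) requires at most $Td(Nm)^K$ inner problems. It yields $K$ pure strategies, each with $dN^K$ memory states, whose uniform mixture $\mu$ satisfies $J(\mu)=V_K$. One may take $\kappa=\beta$ in the entropy model and $\kappa=(2+\log(1/f_{\min}))\beta$ in the likelihood model.*

For the remaining theorems, **fix any rational $F>0$ with $d\ge2$, and either model in (1)**. Radii satisfy $0<\beta\le1$, and we write
$$\rho=T\beta .$$
The size $|I|$ of an instance is the bit length of $\beta$, $R$ and the tables $c_t,g_t$. By Theorem 1, error $\epsilon R$ can be achieved in time $|I|^{O(1+\rho/\epsilon^2)}$ for fixed $\rho$ and $\epsilon$.

The first lower bound needs no complexity assumption.

**Theorem 2.** *For every integer $k\ge1$ and infinitely many $N$, there is a system with $N$ positions, two actions and $R=6$ that has the following property for every $\beta\in(0,1]$. If*
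$$J(\mu)<V+\frac{f_{\min}}{640}\min\Big\{1,\sqrt{\rho/k}\Big\},$$
*then the support of $\mu$ contains more than $k$ pure strategies, and one of them needs more than $N^k$ memory states.*

Next, it is intractable even to tell whether the uncertainty costs anything.

**Theorem 3.** *Fix a rational $\beta_0\in(0,1]$ and an integer $a\ge0$, and let $\beta=\beta_0T^{-a}$. For instances with two actions and $R=6$, it is PSPACE-hard to distinguish*
$$V=V^{\rm nom}\qquad\text{from}\qquad V\ge V^{\rm nom}+\frac{f_{\min}\sqrt\beta}{128\,T}.$$
*Conversely, $V$ can be computed within $\epsilon R$ in space polynomial in $|I|$ and $1/\epsilon$.*

Finally, the exponent given by Theorem 1 has the right order in both parameters. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$.

**Theorem 4.** *Assume ETH. There are constants $\eta,\epsilon_0>0$, depending only on $F$, such that the following hold.*

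1. *Fix a rational $\rho>0$ and $0<\epsilon\le\epsilon_0\min\{1,\sqrt\rho\}$. No algorithm computes $V$ within $\epsilon R$, on all instances with $T\beta=\rho$, in time $O(|I|^{\eta\rho/\epsilon^2})$.*
2. *Fix a rational $\beta\in(0,1]$. No polynomial-time algorithm computes $V$ within $\epsilon_0R$ on all instances with radius $\beta$.*

## 3 The Fleet Recursion

This section proves Theorem 1. The value of $\kappa$ for the likelihood model is derived in Appendix A.

### 3.1 What the recursion computes

Fix pure strategies $\pi^1,\dots,\pi^K$, and let $\mu$ be their uniform mixture. Their positions $\mathbf x_t(h)$ and actions $\mathbf a_t(h)$ are functions of the weather history $h=(w_0,\dots,w_t)$. Nature chooses a row separately at each history. Hence $J(\mu)=U_0(w_0)$, where $U_T=0$ and
$$U_t(h)=\max_{p\in\mathcal U_{w_t}}\sum_{w'}p(w')\big[\bar c_t(\mathbf x_t(h),\mathbf a_t(h),w_t,w')+U_{t+1}(h,w')\big].$$

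Backward induction gives $U_t(h)\ge W_t(\mathbf x_t(h),w_t)$, with equality when the fleet follows the minimizers in (4). Those minimizers define $K$ pure strategies, each of which needs to remember only $(\mathbf x_t,w_t)$. Therefore
$$V_K=\min\{J(\mu):\ \mu\text{ is the uniform mixture of }K\text{ pure strategies}\},\tag{5}$$
where repetitions are allowed. In particular $V\le V_K\le V_1$, and the usual recursion finds the best *pure* strategy in (3). There is one inner problem for each $(t,w,\mathbf x,\mathbf a)$.

### 3.2 The error bound

Let $\mu^*$ be optimal in (3). Draw $\pi^1,\dots,\pi^K$ independently from $\mu^*$, and set
$$Z(\mathbf w)=\frac1K\sum_{j=1}^KC(\pi^j,\mathbf w)-\mathbf E_{\pi\sim\mu^*}C(\pi,\mathbf w).$$
By (5), $V_K\le V+\max_{Q}\mathbf E_QZ$ for every draw.

The chain rule gives $D(Q\|Q^F)\le T\kappa$ for all $Q\in\mathcal Q$. By the Gibbs variational inequality, for $\lambda>0$,
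$$\max_{Q\in\mathcal Q}\mathbf E_QZ\le\frac1\lambda\Big(T\kappa+\log\mathbf E_{Q^F}e^{\lambda Z}\Big).$$
For each fixed path, Hoeffding's lemma bounds the mean of $e^{\lambda Z(\mathbf w)}$ over the draw by $e^{\lambda^2R^2/(8K)}$. Averaging over the draw and using Jensen's inequality, we obtain
$$V_K-V\le\frac{T\kappa}{\lambda}+\frac{\lambda R^2}{8K}.$$
The infimum over $\lambda$ is $R\sqrt{T\kappa/(2K)}$. This proves Theorem 1. ∎

## 4 Hedging Models

### 4.1 Model description

A *protocol* of length $\ell$ and width $S$, with $M$ claims, consists of the following.

- In each of $\ell$ steps, a prover sends a bit, and then a fair coin is tossed in public. The prover's bits may depend arbitrarily on the earlier coins.
- A *verifier*, which is an automaton with at most $S$ states, reads the bits and the coins. It accepts or rejects at the end.
- There are $M$ *observers*. Each is an automaton with at most $S$ states that reads **only the coins**.
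- There are $M$ checkpoints, placed after fixed steps. At checkpoint $j$, the verifier's state determines a *claim* $y_j\in\{\pm1\}$, and the state of observer $j$ determines the *true value* $z_j\in\{\pm1\}$.

The *loss* of a run is
$$\Lambda=\mathbf 1\{\text{the verifier rejects}\}+\frac1M\#\{j:y_j\ne z_j\}.$$
The protocol is *perfect* if some prover has zero loss for all coin sequences. It is *$\Delta$-sound* if every prover has expected loss at least $\Delta$.

We will also use claims that are binary strings. To reduce such a claim to a sign, use fresh coins to select a random subset of its coordinates, and let the verifier and the observer compute their respective parities. A false string yields a false sign with probability $1/2$. This preserves perfection, at most halves $\Delta$, and at most doubles the width.

**Proposition 5.** *From a protocol and a rational $\Delta\in(0,1]$, one can construct a system, independent of $\beta$, with two actions, $R=6$ and $V^{\rm nom}=0$. Both $T$ and $N/S$ are bounded by a polynomial in $\ell$, $M$ and $1/\Delta$. For every $\beta\in(0,1]$:*

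1. *if the protocol is perfect, then $V=0$;*
2. *if it is $\Delta$-sound, then $V\ge\dfrac{f_{\min}\Delta}{32}\min\{1,\sqrt{\rho/M}\}$.*

The rest of this section proves the proposition.

### 4.2 Coins and bets from the weather

A *block* consists of $B$ consecutive weather transitions, with $B$ even. Its *coin* is $+1$ or $-1$ according to whether the number of transitions into state 1 is even or odd.

A *window* consists of $L^2$ consecutive transitions. Add up the increments $\mathbf 1\{w_{t+1}=1\}-F(w_t,1)$ over the window, freezing the sum once its absolute value is at least $L$. The *score* of the window is the final sum divided by $2L$. It lies in $[-1,1]$. Since $F$ is fixed and rational, the running sum takes $O(L)$ values.

The next lemma is proved in Appendix B.

**Lemma 6.** *Condition on any history preceding the block or window.*

1. *Under the nominal rows, the mean of the coin has absolute value at most $(1-f_{\min}^2)^{B/2}$, and the mean of the score is zero.*
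2. *Using rows from (1), nature can give the score any mean in $[-b,b]$, where $b=\min\{f_{\min}L\sqrt\beta/8,\ 1/16\}$.*

### 4.3 The control problem

Take the least even $B$ with $(1-f_{\min}^2)^{B/2}\le\Delta/(2\ell)$, and the least positive integer $L$ with $L^2\ge\ell B+1$.

The actions are 0 and 1. During the first $M$ time steps, the system counts the number of times that action 1 is taken. This count is the controller's *role*. Role 0 is called the *pilot*, and role $j\ge1$ is called *scout $j$*.

Each step of the protocol is then played over one block. The prover's bit is the first action in the block, and the public coin is the coin of the block. The pilot's position tracks the verifier, and the position of scout $j$ tracks observer $j$. At checkpoint $j$, the protocol pauses for two windows, with scores $u_j$ and $v_j$. The total costs are
$$\text{scout }j:\quad u_j+z_jv_j,\qquad\qquad \text{pilot}:\quad-\frac1M\sum_{j=1}^M(u_j+y_jv_j)+2\cdot\mathbf 1\{\text{rejection}\}.\tag{6}$$
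Each term is charged as soon as it is determined. All totals lie in $[-2,4]$.

A position records the role, the state of one automaton, and either a pending bit with a running parity or the running sum of a window. Thus $N=O(MSL)$. The horizon is $T=M+\ell B+2ML^2\le3ML^2$, so that
$$b\ge\frac{f_{\min}}{16}\min\{1,\sqrt{\rho/M}\}.\tag{7}$$

Under the nominal law, a scout has expected cost zero and a pilot has nonnegative expected cost. Hence $V^{\rm nom}=0\le V$.

### 4.4 Bounds on the value

Suppose that the protocol is perfect. Let the controller become the pilot and follow a zero-loss prover with probability $1/2$, and let it become each scout with probability $1/(2M)$. The costs (6) then average to zero on **every** weather path. By (3), $V=0$.

For the lower bound, let $Q^*\in\mathcal Q$ use the nominal rows outside the windows. At checkpoint $j$, let it give the scores the conditional means
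$$\mathbf E[u_j\mid\text{past}]=-(1-\Delta/2)\,b,\qquad \mathbf E[v_j\mid\text{past}]=b\,z_j .$$
This is allowed by Lemma 6, because $z_j$ is a function of the past weather alone.

Fix a pure strategy, and condition on the first $M$ transitions, which determine its role. A scout has expected cost $b\Delta/2$. Using $y_jz_j=1-2\cdot\mathbf 1\{y_j\ne z_j\}$ and $b\le1$, we see that a pilot has expected cost at least
$$b\,\big(2\,\mathbf E_{Q^*}\Lambda-\Delta/2\big).\tag{8}$$

Suppose now that the protocol is $\Delta$-sound. For a partial transcript of bits and coins, let $\Gamma\in[0,2]$ be the least expected final loss when all remaining coins are fair. Initially $\Gamma\ge\Delta$, and finally $\Gamma=\Lambda$. Sending a bit cannot decrease $\Gamma$. A coin with conditional mean $x$ decreases its conditional expectation by at most $|x|$. Under $Q^*$, each of the $\ell$ coins has $|x|\le\Delta/(2\ell)$, given all the weather before its block. Hence $\mathbf E_{Q^*}\Lambda\ge\Delta/2$.

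By (8), every pure strategy has expected cost at least $b\Delta/2$ under $Q^*$. Together with (2) and (7), this proves Proposition 5. ∎

## 5 Specific Protocols

### 5.1 Recall: proof of Theorem 2

Let $M=4k$, and let $s$ be a large power of two. The first $Ms$ coins form an array $X$ with rows $X_1,\dots,X_M$ of length $s$. Then, for $j=1,\dots,M$, a further $\log_2s$ coins select an index $I_j$. The prover's next bit, read as a sign, is the claim $y_j$. Its true value is $z_j=X_{j,I_j}$. The verifier never rejects, and observer $j$ stores $X_j$ and $I_j$.

This protocol is perfect and has width $s2^s$. Apply the construction of section 4 with $\Delta=1/10$. Then $V=0$. For large $s$ there are at most $4^s$ positions, and we add unreachable ones to make $N=4^s$. By (7), it suffices to prove $J(\mu)\ge b/20$ in each of the following two cases.

**Small support.** Suppose that $\mu$ is supported on at most $k$ pure strategies. Given the first $M$ weather transitions, let $\alpha_j$ be the probability of role $j$. Nature can give $u_j$ the mean $b\,\mathrm{sign}(\alpha_j-\alpha_0/M)$, and give $v_j$ the mean zero. At least half of $\alpha_1,\dots,\alpha_M$ vanish, and their sum is $1-\alpha_0$. The conditional expected cost is therefore at least
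$$b\sum_{j=1}^M|\alpha_j-\alpha_0/M|\ \ge\ b\max\{\alpha_0/2,\ |1-2\alpha_0|\}\ \ge\ b/5 .$$

**Small memory.** Suppose that every strategy in the support has at most $N^k=2^{Ms/2}$ memory states. Fix one of them, use the law $Q^*$, and condition on the first $M$ transitions. A scout has expected cost $b/20$. By (8), it remains to show that a pilot has expected loss at least $1/20$.

Let $Y$ consist of the memory state and the weather state just after $X$ has been generated. We measure entropy $\mathsf H$ in bits and write $\mathsf h$ for the binary entropy function. A coin with mean $x$ has entropy at least $1-x^2$, so $\mathsf H(X)\ge Ms-1$. For large $s$,
$$\mathsf H(X\mid Y)\ge Ms-1-Ms/2-\log_2d\ge0.49\,Ms.$$

Let $\delta_{j,i}\le1/2$ be the least error probability for predicting $X_{j,i}$ from $(Y,X_1,\dots,X_{j-1})$. The chain rule and Fano's inequality give $\sum_{j,i}\mathsf h(\delta_{j,i})\ge\mathsf H(X\mid Y)$. Since $\mathsf h$ is concave and $\mathsf h(0.1)<0.49$, the average of the $\delta_{j,i}$ is at least $1/10$.

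Until claim $j$ is made, the rows chosen by $Q^*$ depend on $X$ only through $X_1,\dots,X_{j-1}$. Thus, given $(Y,X_1,\dots,X_{j-1})$, the pair $(I_j,y_j)$ is independent of $X_j$. Each value of $I_j$ has conditional probability at least $s^{-1}(1-1/(20\ell))^{\log_2s}\ge1/(2s)$. It follows that
$$\Pr(y_j\ne z_j)\ge\frac1{2s}\sum_i\delta_{j,i}.$$
Averaging over $j$ gives $\mathbf E_{Q^*}\Lambda\ge1/20$. ∎

### 5.2 Quantified formulas: proof of Theorem 3

We use the following conventions here and in section 5.3. A *random element* of $\mathbb F_p$ is the integer formed by $\lfloor\log_2p\rfloor$ coins, so it takes each value with probability at most $2/p$. The prover sends field elements bit by bit, and they are read modulo $p$. A failed check sets a flag that causes rejection at the end.

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Its polynomial is
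$$\Phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big),\tag{9}$$
where a negated variable $x$ is read as $1-x$.

The truth of quantified sparse formulas is PSPACE-complete. Indeed, in a quantified 3-CNF formula one can give each occurrence of a variable its own copy, join the variable and its copies by a cycle of implications, and quantify the copies existentially in the innermost position.

We recall Shen's (1992) version of Shamir's (1992) protocol. For a formula $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\varphi$, consider the list of operators
$$\mathsf Q_1,\ \mathsf L_1,\ \mathsf Q_2,\ \mathsf L_1,\mathsf L_2,\ \dots,\ \mathsf Q_n,\ \mathsf L_1,\dots,\mathsf L_n,$$
of length $n'=O(n^2)$. On a polynomial $G$ in $x_i$, the operators $\forall_i$, $\exists_i$ and $\mathsf L_i$ return, respectively,
$$G(0)G(1),\qquad 1-(1-G(0))(1-G(1)),\qquad(1-x_i)G(0)+x_iG(1).\tag{10}$$
Applying the list to $\Phi$ from right to left gives the truth value of the formula. All intermediate polynomials have degree at most three in each variable.

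Choose a prime $p\in[12n',24n']$. The verifier starts with $y=1$ and processes the list from left to right. For an operator on $x_i$, the prover sends a polynomial $G$ of degree at most three. The verifier checks that the corresponding expression in (10) equals $y$, using the current value $r_i$ of $x_i$ in the third case. It then draws a new random $r_i$ and sets $y=G(r_i)$. At the end, it checks that $y=\Phi(r)$.

For a true formula, the prover who sends the restrictions of the intermediate polynomials is always accepted. If $y$ is incorrect and the check is passed, then $G$ is incorrect, so the next $y$ is correct with probability at most $6/p$. A false formula is therefore accepted with probability at most $6n'/p\le1/2$.

We now let the verifier **forget** each $r_i$ after computing $G(r_i)$. Whenever it needs $r_i$ again, in (10) or while evaluating (9) clause by clause, the prover supplies the value. Each supplied value is a claim, with its own observer who has stored the true $r_i$. These lookups follow a fixed schedule, and their number is $M=O(n^2)$. Every automaton holds $O(1)$ field elements, so the width is polynomial in $n$.

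For a true formula, the protocol is perfect. When all claims are true, the new verifier agrees with the original one. For a false formula, a rejection or a false claim therefore occurs with probability at least $1/2$. After the reduction to signs, the protocol is $1/(4M)$-sound. Proposition 5 now gives a polynomial-time reduction. Since $M\le T$ and $\beta\le1$, its gap is at least $f_{\min}\sqrt\beta/(128T)$.

For the converse, take $K=\lceil2T\kappa/\epsilon^2\rceil$ and evaluate (4) depth first, solving each inner problem within $\epsilon R/(2T)$. A fleet position or action takes polynomially many bits, and the depth is $T$. Each step of (4) is nonexpansive in the supremum norm, so the numerical error is at most $\epsilon R/2$. Theorem 1 bounds the remaining error by $\epsilon R/2$. ∎

### 5.3 Counting: proof of Theorem 4

In section 5.2, a cheating prover may make only one false claim. To obtain the right exponent, we need $O(k)$ claims, a constant fraction of which must be false, and automata with only $O(n/k)$ bits of memory. We combine the sum-check protocol (Lund et al., 1992) with the inner-product protocol of Aaronson and Wigderson (2009). The latter was applied to hardness of approximation by Abboud et al. (2017).

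ETH and the sparsification lemma (Impagliazzo et al., 2001) imply that 3-SAT requires time exponential in the number of clauses. With the copying construction above, this gives an $\eta_0>0$ such that the satisfiability of sparse formulas on $n$ variables cannot be decided in time $O(2^{\eta_0n})$.

**Lemma 7.** *Fix $k$ and let $n$ be large. Let $\varphi$ be a sparse formula on $n$ variables with $\#\varphi$ satisfying assignments, and let $p\in[n^2,2n^2]$ be prime. There is a protocol with $M=4k$ claims, polynomial length and width $2^{16n/k+o(n)}$, whose transitions are computable in polynomial time. It is perfect if $p$ divides $\#\varphi$, and $1/5$-sound otherwise.*

*Proof.* Put $h=\lceil\frac14\log_2n\rceil$, $s=\lceil n/(kh)\rceil$ and $\nu=ks$. Add dummy variables so that the variables form $\nu$ groups of size $h$. This multiplies $\#\varphi$ by a power of two, and so does not affect divisibility by $p$.

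Encode the assignment of group $i$ by an element $x_i$ of $H=\{0,\dots,2^h-1\}\subset\mathbb F_p$. On $H$, each binary digit of $x_i$ is a polynomial of degree less than $2^h$. Substituting these polynomials in (9) gives a polynomial $\Phi(x_1,\dots,x_\nu)$ of degree at most $D_0=3h2^h$ in each variable. Its sum over $H^\nu$ vanishes exactly when $p$ divides $\#\varphi$.

*Phase 1: sum-check.* Start with $y=0$. For $i=1,\dots,\nu$, the prover sends a polynomial $G_i$ of degree at most $D_0$. The verifier checks that $\sum_{x\in H}G_i(x)=y$, draws a random $r_i$, sets $y=G_i(r_i)$, and forgets $G_i$ and $r_i$. The honest message is
$$G_i(x)=\sum_{x_{i+1},\dots,x_\nu\in H}\Phi(r_1,\dots,r_{i-1},x,x_{i+1},\dots,x_\nu).$$

*Phase 2: lookups.* The verifier evaluates $\Phi(r)$ clause by clause, using at most $3n$ lookups in a fixed order, and checks that the result is $y$. It also keeps a sum $A$, initially zero. At a lookup of $r_i$, the prover supplies a value $\hat r$. A random multiplier $\xi$ is then drawn, and the verifier adds $\xi\hat r$ to $A$.

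Let $q_i$ be the sum of the multipliers drawn at lookups of $r_i$. If all supplied values are correct, then $A=\sum_iq_ir_i$.

*Phase 3: inner product.* Split $r$ and $q$ into pieces $r^1,\dots,r^k$ and $q^1,\dots,q^k$ in $\mathbb F_p^s$. Let $\lambda_1,\dots,\lambda_k$ be the Lagrange polynomials for the nodes $1,\dots,k$, and define
$$\tilde r(\tau)=\sum_j\lambda_j(\tau)r^j,\qquad \tilde q(\tau)=\sum_j\lambda_j(\tau)q^j,\qquad G(\tau)=\tilde q(\tau)^T\tilde r(\tau).$$
Then $\deg G\le2k-2$ and $\sum_{j=1}^kG(j)=\sum_iq_ir_i$. The prover sends a polynomial $\hat G$ of degree at most $2k-2$. The verifier checks that $\sum_{j=1}^k\hat G(j)=A$. Its claims are $\hat G(\tau)$ for $\tau=1,\dots,4k$, and their true values are $G(\tau)$.

*Width.* The vectors $\tilde r(\tau)$ and $\tilde q(\tau)$ are fixed linear functions of the random elements. Observer $\tau$ can therefore maintain them as those elements are drawn. It needs
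$$(2s+O(1))\lceil\log_2p\rceil\le16n/k+o(n)$$
bits. The verifier holds $O(D_0+k)$ field elements, which take $o(n)$ bits.

*Loss.* If $p$ divides $\#\varphi$, the honest prover always has zero loss. Suppose otherwise.

In Phase 1, an incorrect $y$ that passes its check is followed by a correct one with probability at most $2D_0/p$. Outside an event of probability $2\nu D_0/p=o(1)$, the phase therefore ends with a failed check or with $y\ne\Phi(r)$. In the latter case, passing Phase 2 requires an incorrect lookup.

A lookup changes the running discrepancy $A-\sum_iq_ir_i$ by $\xi(\hat r-r_i)$. A correct lookup leaves it unchanged. After an incorrect one, it is zero with conditional probability at most $2/p$. Outside a further event of probability $6n/p=o(1)$, an incorrect lookup thus implies that the final discrepancy is nonzero.

Passing Phase 3 then requires $\hat G\ne G$. These polynomials agree at no more than $2k-2$ points, so more than half of the claims are false. Hence the loss is at least $1/2$ with probability $1-o(1)$. After the reduction to signs, the expected loss is at least $1/4-o(1)\ge1/5$. ∎

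We now prove Theorem 4. For large $n$, the interval $[n^2,2n^2]$ contains $n+1$ primes. Since $\#\varphi\le2^n$, all of them divide $\#\varphi$ if and only if $\varphi$ is unsatisfiable.

For each of these primes, apply Lemma 7 and Proposition 5. For large $n$, each resulting instance has size at most $2^{17n/k}$ and can be written down in that time. If $\varphi$ is unsatisfiable, all the instances have $V=0$. Otherwise, at least one has
$$V\ge c_1\min\{1,\sqrt{\rho/k}\},\qquad c_1=f_{\min}/320.\tag{11}$$

For part 1, set $\beta=\rho/T$, which is at most one for large $n$, and take
$$k=\big\lfloor c_1^2\rho/(13\epsilon)^2\big\rfloor .$$
Choose $\epsilon_0\le c_1/13$ small enough that $\epsilon\le\epsilon_0\sqrt\rho$ forces $k\ge18/\eta_0$. The gap (11) is then at least $13\epsilon>2\epsilon R$, so approximations within $\epsilon R$ decide satisfiability.

Since $\rho/\epsilon^2\le338k/c_1^2$, the choice $\eta=\eta_0c_1^2/(18\cdot338)$ gives $\eta\rho/\epsilon^2\le\eta_0k/18$. An algorithm as in part 1 would decide satisfiability in time $O(n\,2^{17\eta_0n/18})$, which is a contradiction.

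For part 2, suppose that an algorithm runs in time $O(|I|^a)$ with $a\ge1$, and take $k\ge18a/\eta_0$. With $\beta$ fixed, we have $\rho=T\beta\ge k$ for large $n$. The gap (11) is then $c_1>2\epsilon_0R$, and the same contradiction follows. ∎

## 6 Robust Algorithm Summary

Given a tolerance $\epsilon$, proceed as follows.

1. Set $K=\lceil T\kappa/(2\epsilon^2)\rceil$, with $\kappa$ as in Theorem 1.
2. Solve (4) backward from $t=T-1$, storing the minimizing fleet actions.
3. Draw $j$ uniformly from $\{1,\dots,K\}$, once, before the start.
4. As the weather is observed, simulate the whole fleet and apply the actions of copy $j$ to the real system.

Under every law in $\mathcal Q$, the expected cost is at most $V_K\le V+\epsilon R$. A smaller $K$ still gives the valid guarantee $V_K\le V_1$.

By symmetry, only the number of copies at each position and action matters. The number of inner problems is therefore also at most $Td(K+1)^{Nm}$. This is polynomial in $T$ and $1/\epsilon$ when $N$, $m$ and $\kappa$ are fixed.

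## 7 Example: Choosing a Corridor

An aircraft must commit to one of $d$ corridors. A storm then appears in one of them, and the aircraft suffers a unit delay if the two coincide. The nominal distribution is uniform, and we use the likelihood model.

A uniformly random corridor has expected delay $1/d$ under every law. Hence $V=V^{\rm nom}=1/d$ for every $\beta$.

For $K\le d$, it is optimal to send the fleet through distinct corridors, because the support function of the likelihood region is convex and symmetric. Thus $V_K=q_K/K$, where $q_K$ is the largest $q\in[0,1]$ satisfying
$$D\big((K/d,\,1-K/d)\,\big\|\,(q,\,1-q)\big)\le\beta.$$
For $d=4$ and $\beta=0.05$, the values to three decimals are:

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $V_K$ | 0.400 | 0.327 | 0.289 | 0.250 |

The usual recursion reports a robustness premium of 60%, all of which disappears under a randomized choice. The strict inequality $V<V_1$ also shows that the exchange of minimum and maximum fails already for one step when the actions share their uncertainty.

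## 8 Concluding Remarks

When uncertainty enters through an exogenous process, the robust Bellman recursion finds the best pure strategy at little more than the nominal cost. Finding the best strategy overall is PSPACE-hard, even at inverse-polynomial radii. The fleet recursion fills the range between these two problems. For each fixed weather model considered here, its tradeoff between accuracy and memory is optimal up to constants, and under ETH so is the exponent of its running time.

The lower bounds use nature's freedom to choose rows as functions of the past weather. If nature must use one matrix throughout, $V_K$ remains a valid guarantee, but it may be conservative, and the lower bounds do not apply. The hard instances are also general finite-state systems. Whether planar routing problems admit a faster algorithm remains open.

## A Relative Entropy in the Likelihood Model

We use a standard comparison between relative entropy and Hellinger distance; see (Birgé and Massart, 1998). For $u>0$,
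$$2u^2\log u-u^2+1\le\big(2+2\max\{\log u,0\}\big)(u-1)^2.\tag{12}$$
To check it, subtract the left side from the right. For $u\ge1$, divide the difference by $2(2u-1)$. The result vanishes at $u=1$ and has derivative $(u-1)^2(3u-1)/(u(2u-1)^2)\ge0$. For $u\le1$, divide by $2u^2$. The result vanishes at $u=1$ and has derivative $-(u-1)^2/u^3\le0$. This proves (12), which extends to $u=0$ by continuity.

Let $f$ be a row of $F$. Apply (12) with $u^2=p(j)/f(j)\le1/f_{\min}$, multiply by $f(j)$, and sum over $j$:
$$D(p\|f)\le\big(2+\log(1/f_{\min})\big)\sum_j\big(\sqrt{p(j)}-\sqrt{f(j)}\big)^2.$$
Finally, $\log x\le x-1$ gives $D(f\|p)\ge2-2\sum_j\sqrt{p(j)f(j)}$. The sum of squares above is therefore at most $\beta$ on the likelihood region.

## B Proof of Lemma 6

**Coins.** Let $E=\mathrm{diag}(-1,1,\dots,1)$. Starting from $w$, the nominal mean of the coin is $((FE)^B\mathbf 1)(w)$. Each entry of $FEF$ is a difference of two quantities that are both at least $f_{\min}^2$. Their sum is the corresponding entry of $F^2$. Hence
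$$\|(FE)^2\|_\infty=\|FEF\|_\infty\le1-2df_{\min}^2\le1-f_{\min}^2,$$
which gives the bound on the coin.

**Scores.** Put $\theta=\min\{f_{\min}\sqrt\beta/2,\ 1/(4L)\}$. For $|\vartheta|\le\theta$, consider the rows $p_w=f_w+\vartheta(e_1-e_2)$. Their entries are at least $f_{\min}/2$. Relative entropy is bounded by the $\chi^2$ divergence, so both $D(p_w\|f_w)$ and $D(f_w\|p_w)$ are at most $4\vartheta^2/f_{\min}\le\beta$. These rows thus belong to both sets in (1).

Use them throughout the window. Let $S_t$ be the sum of the first $t$ increments, and let $\tau\le L^2$ be the time at which the sum freezes or the window ends. The process $S_t-\vartheta t$ is a martingale whose increments have conditional variance at most $1/4$. By optional stopping, the mean score is
$$\vartheta\,\mathbf E\tau/(2L),$$
which is zero for $\vartheta=0$.

Since $|\vartheta t|\le L/4$, the event $\tau<L^2$ forces the martingale to reach $3L/4$ in absolute value. Kolmogorov's maximal inequality bounds the probability of this by $(L^2/4)/(9L^2/16)=4/9$. Hence $\mathbf E\tau\ge L^2/2$.

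The mean score is therefore at least $\theta L/4=b$ at $\vartheta=\theta$, and at most $-b$ at $\vartheta=-\theta$. It is continuous in $\vartheta$, so it takes every value in $[-b,b]$. ∎
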